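# Higher-order Count Sketch Is Universal: A Canonical Sketch for Tensors and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order count sketch (HCS) hashes each mode of a tensor separately. This makes it cheap to store and compatible with tensor operations, but it leaves only a narrow family of linear measurements. We prove that this family is universal once the buckets have geometrically decreasing probabilities. Consider any statistic of a tensor of fixed order that ignores how the indices of each mode are named. If some linear sketch computes it with $S$ bits, then it can be read from one HCS with $\mathrm{poly}(S,\log n)$ counters. The hash functions do not depend on the statistic. For graphs and hypergraphs, whose modes share one set of names, a random quotient on $\mathrm{poly}(S,\log n,1/\epsilon)$ vertices simulates every $S$-bit linear sketch, up to deleting an expected $\epsilon$ fraction of the edges. The deletion cannot be avoided in general: we give a problem on directed graphs that has an $O(\log n)$-bit sketch but needs $\Omega(n/\log n)$ buckets.

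## 1 Introduction

A linear sketch summarizes a large array by a few linear measurements. Count sketch [1] obtains them by hashing the coordinates. Shi and Anandkumar [2] introduced the higher-order count sketch, which uses one hash function per mode. Its hash tables grow with the side length of the tensor rather than its volume, and products and Tucker forms can be sketched from their factors.

These advantages come from a strong restriction. Every measurement of an HCS has rank one, while a general sketch may give an unrelated coefficient to each entry. Entrywise sampling and sketches with independent stable coefficients both use that freedom. The analysis in [2] concerns the recovery of single entries of well-spread data. It leaves open the basic question of which statistics are lost by hashing mode by mode.

**Main contributions:** We show that, up to a polynomial increase in size, no statistic invariant under renaming is lost. The only changes to HCS are that bucket probabilities are geometric and that signs are dropped.

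1. **Tensors** (Theorem 4.1). For fixed order, one HCS of size $\mathrm{poly}(S,\log n)$ replaces every $S$-bit linear sketch of a statistic that is invariant under renaming the indices of each mode. There is no assumption on the data, and exact problems and promise problems are included.
2. **Graphs and hypergraphs** (Theorem 5.1). When all modes are renamed together, the same holds for a single vertex hash, after a slight random thinning of the edges. Thus one random quotient is optimal up to a polynomial for matching size, maximum cut, densest subgraph and many other parameters, at every approximation ratio, with a loss of $1-\epsilon$ in that ratio.
3. **A limit** (Theorem 5.3). Without thinning, the statement for directed graphs fails exponentially.

These are results about information: our decoders are not efficient. The sketch being replaced must accept $n$ indices named from a universe of size $\Theta(n^2)$, as is usual when indices are identifiers.

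**Related work:** Geometric subsampling goes back to Flajolet and Martin [3], and Indyk and Woodruff [4] combined it with count sketch. For vectors, sketches of this kind are known to be universal for most frequency sums [5] and for symmetric norms [6]. Wang [7] covers further sums by harmonic analysis and conjectures universality for all tractable sums. These are the closest earlier results. They use invariance under all permutations of the entries. Our subject is order two and higher, where the symmetry group is far smaller and statistics may depend on how entries are arranged.

Fast structured sketches of tensors have been designed one task at a time, for example for sampling [8] and for network contraction [9]. Random quotients are used as graph summaries [10] and studied in learning across dimensions [11]. Kallaugher, Kapralov and Price [12] show that vertex sampling is optimal for subgraph counting at bounded degree. Li, Nguyen and Woodruff [13] reduce turnstile algorithms to linear sketches, under conditions examined in [14], but give the sketch no structure. Our graph theorem is a sketching counterpart of the canonical testers of Goldreich and Trevisan [15].

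The proofs borrow three ideas: entropy growth bounds the effect of shifting a random walk [16]; independent sums can be expanded around compound Poisson laws [17]; and boosting builds predictors that fool a family of tests [18].

## 2 Preliminaries

Throughout, $n,N\ge2$, $S\ge1$, $0<\epsilon\le1/2$, and
$$\Xi=S\log_2(nN)/\epsilon .$$
The letter $C$ denotes absolute constants, and $C_l$ constants depending only on $l$. The group $G$ is finite and abelian, with $|G|\le2^S$. A *test family* $\mathcal F$ consists of at most $2^S$ functions with values in $[0,1]$.

**Definition 2.1 (Leveled HCS).** A *leveled hash of width $K$* sends each index independently to a bucket $(b,\lambda)$. Here $b$ is uniform in $[K]$ and, independently, $\Pr[\lambda=j]=2^{-j-1}$ for $j\ge0$. Given independent leveled hashes $h_1,\dots,h_l$ and $X\in\mathbb Z^{[n]^l}$, put
$$\mathrm{HCS}(X)_{t_1,\dots,t_l}=\sum_{h_1(i_1)=t_1,\dots,h_l(i_l)=t_l}X_{i_1\dots i_l}.$$

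With probability $1-\delta$, only the first $\lceil\log_2(l\,n/\delta)\rceil$ levels are occupied. So each mode needs $O(K\log(l\,n/\delta))$ buckets.

**Lemma 2.2.** Every distribution on at most $K$ points is the law of a function of a leveled hash value of width $K$.

**Definition 2.3 (Linear sketch).** A *kernel* $c:[N]^l\to G$ and *namings* $u_s:[n]\to[N]$ define
$$Y_u(X)=\sum_{i}X_{i_1\dots i_l}\,c\big(u_1(i_1),\dots,u_l(i_l)\big).$$
A *problem* assigns to each admissible $X$ a compact interval of correct answers. An *$S$-bit linear sketch solves it* if $N\ge50\,l\,n^2$ and there is a finitely supported random pair $(c,\mathrm{dec})$, with $\mathrm{dec}:G\to\mathbb R$, having the following property. For every admissible $X$ and all injective namings, $\mathrm{dec}(Y_u(X))$ is correct with probability at least $2/3$.

Invariance is built into this definition, since the correct answers do not depend on the names. A sketch with $r$ integer counters bounded by $M$ corresponds to $G=\mathbb Z_{2M+1}^{\,r}$.

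## 3 Universality on a single mode

Fix the names in all modes but one. A linear sketch then takes the form $\sum_iM_{i,u(i)}$, where $M_{iv}\in G$ is the contribution of slice $i$ under the name $v$. We simulate this sum from a compression of both sides of $M$.

**Theorem 3.1 (Two-sided simulation).** There are $m\le\Xi^C$, a distribution $\mu$ on at most $m$ vectors of $\{0,\pm1\}^m$, and a random matrix $B\in\mathbb Z^{m\times N}$, depending only on $n,N,S,\epsilon$, with the following property. Let $Q$ have $n$ independent columns of law $\mu$, independent of $B$. For every $G$ and test family $\mathcal F$ on $G$, there are maps $\Psi_{f,g}:G^{m\times m}\to[0,1]$ such that, for all $M\in G^{n\times N}$,
$$\mathbf E\max_{f\in\mathcal F,\,g\in G}\Big|\Psi_{f,g}(QMB^T)-\mathbf E_u f\Big(g+\sum_iM_{i,u(i)}\Big)\Big|\le\epsilon ,$$
where $u:[n]\to[N]$ is uniformly random.

**Remarks.** Compressing the slices alone would not allow an induction. The array $QM$ still has $N$ columns, so it is not a small sketch of the other modes. The array $QMB^T$ is small and is still linear in the data.

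The proof has two parts. A quadrature rule estimates sums of nearly additive functions over the entries of $M$ (Appendix B.2). An entropy argument then shows that such sums determine the expectations of the tests (Appendices B.3 and B.4).

## 4 Universality on tensors

We allow several tensors to share modes, as the relations of a database share attributes. A *system on $l$ modes* is a finite family $X=(X^\alpha)$ with $X^\alpha\in\mathbb Z^{[n]^{J_\alpha}}$ and $J_\alpha\subseteq[l]$. Its HCS applies $h_s$ to mode $s$ of every member. Given kernels $c_\alpha:[N]^{J_\alpha}\to G$, we let $Y_u(X)$ be the sum of the members' linear sketches.

### 4.1 Simulating an arbitrary sketch

**Theorem 4.1 (HCS universality).** Let $K\ge\Xi^{C_l}$. For all kernels and every test family $\mathcal F$ on $G$, there are decoders $D_f$ such that every system $X$ on $l$ modes satisfies
$$\mathbf E\max_{f\in\mathcal F}\big|D_f(\mathrm{HCS}(X))-\mathbf E_uf(Y_u(X))\big|\le\epsilon .$$
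Here $u_1,\dots,u_l$ are independent uniformly random maps. One can take $C_l=2^{O(l)}$.

**Corollary 4.2.** Let $K\ge(S\log_2 n/\epsilon)^{C_l}$. Every problem solved by an $S$-bit linear sketch can be solved from the leveled HCS of width $K$ with probability at least $1-\epsilon$.

**Remarks.** The problem may be chosen after sketching, provided that the choice is independent of the hashes. The width does not depend on the size of the entries. For matrices, the corollary says that bilinear sketches $H_1XH_2^T$ are polynomially equivalent to general linear sketches on all such problems. It also transfers lower bounds: if this one sketch needs width $n^{\Omega(1)}$, then every linear sketch needs $n^{\Omega(1)}$ bits.

### 4.2 Tensor operations

Let $H_s$ be the 0/1 matrix of $h_s$. Then $\mathrm{HCS}(X)=X\times_1H_1\cdots\times_lH_l$. As in [2], sketches of structured tensors can be computed from their factors:
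$$\mathrm{HCS}(\mathcal A\otimes\mathcal B)=\mathrm{HCS}(\mathcal A)\otimes\mathrm{HCS}(\mathcal B),\qquad \mathrm{HCS}(AB)=(H_1A)(BH_2^T),$$
$$\mathrm{HCS}(\mathcal G\times_1U_1\cdots\times_lU_l)=\mathcal G\times_1H_1U_1\cdots\times_lH_lU_l .$$
Every problem in Corollary 4.2 therefore inherits the costs in Table 1.

*Table 1: Arithmetic cost of sketching, for fixed $l$ and $m=\mathrm{poly}(S,\log n)$ buckets per mode.*

| Input | Arbitrary sketch, applied directly | Leveled HCS |
|---|---|---|
| One entry | all $S$ bits may change | one counter changes |
| Rank-one tensor | $n^l$ kernel evaluations | $O(n+m^l)$ |
| $AB$ with inner dimension $r$ | form all $n^2$ entries | $O(nr+m^2r)$ |

## 5 Universality on graphs

We view a weighted directed $l$-uniform hypergraph as a tensor $X\in\mathbb Z^{[n]^l}$; undirected ones are symmetric tensors. A sketch for a *graph problem* is required to work only when $u_1=\dots=u_l$ in Definition 2.3. The *quotient* $X/h$ is the HCS with $h_1=\dots=h_l=h$. It merges the vertices in each bucket and records the total weights.

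### 5.1 Random quotients

For a coloring $\gamma:[n]\to[k]$, let $X^\gamma$ be obtained by deleting every edge in which a color repeats. A uniform coloring deletes a given edge with probability at most $\binom l2/k$.

**Theorem 5.1 (Quotient universality).** Let $h$ be a leveled hash of width $K\ge(k\,\Xi)^{C_l}$. There is a uniformly random coloring $\gamma:[n]\to[k]$, determined by $h$, with the following property. For every kernel and test family there are decoders $D_f$ such that, for all $X$,
$$\mathbf E\max_{f\in\mathcal F}\big|D_f(X/h)-\mathbf E_uf\big(Y_{(u,\dots,u)}(X^\gamma)\big)\big|\le\epsilon ,$$
where $u:[n]\to[N]$ is uniformly random.

**Remarks.** Treating each color class as a mode in Theorem 4.1 would make the width doubly exponential in $k$. To get a polynomial, we show that an experiment on $k$ mutually interacting classes can be simulated with $O_l(1)$ independent modes (Lemma B.5). For graphs, three suffice.

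Call a nonnegative parameter $\theta$ of unweighted hypergraphs *$\kappa$-stable*, where $\kappa\ge1$, if two conditions hold. Deleting edges never increases it. And $\mathbf E\,\theta(X')\ge(1-\kappa\eta)\theta(X)$ for every random subgraph $X'$ that misses each edge with probability at most $\eta$.

Fixing an optimal solution shows that matching size, maximum cut, maximum degree, maximum subgraph density and spanning forest size are $1$-stable. The number of copies of a fixed graph with $\kappa$ edges is $\kappa$-stable.

**Corollary 5.2.** Let $\theta$ be $\kappa$-stable. Suppose an $S$-bit linear sketch solves the graph problem of returning a value in $[\theta/\alpha,\theta]$. Then a quotient of width $(\kappa S\log_2n/\epsilon)^{C_l}$ yields a value in $[(1-\epsilon)\theta/\alpha,\theta]$ with probability at least $1-\epsilon$.

If the original sketch relies on a promise, the promise must hold for the thinned graph.

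### 5.2 Thinning is necessary

An *oriented star* on $n\ge3$ vertices has a center joined to every other vertex by exactly one arc, and no other arcs.

**Theorem 5.3 (Separation).** The exact out-degree of the center of an oriented star can be computed by an $O(\log n)$-bit linear sketch. Any sketch $H_1XH_2^T$ that computes it with probability $2/3$, where $H_1,H_2\in\{0,\pm1\}^{m\times n}$ have any joint law, has $m=\Omega(n/\log n)$.

## 6 Conclusion and future work

Hashing each mode separately loses only a polynomial factor on invariant problems. With a shared vertex set, this remains true for stable parameters and fails for some exact problems. It would be useful to find the best exponents and to identify classes of problems with efficient decoders. We do not know whether the larger universe in Definition 2.3 is needed, or whether thinning is needed for undirected graphs.

## Appendix A: The single-mode decoder

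The objects below are defined in Appendices B.4 and B.5.

**Algorithm 1** (input $QMB^T$, test $f$, shift $g$).

1. Read off the reference sum $g_0$ and the estimates $\hat\Gamma$ and $\hat\Lambda_{a,r}$.
2. By a fixed rule, choose a model that explains these estimates. If there is none, return $0$.
3. Return $\mathbf E f(g+g_0+\sum_i z_i)$, where the $z_i$ are drawn independently from the model's distributions.

## Appendix B: Proofs

### B.1 Proof of Lemma 2.2

Give each target point a capacity equal to its probability. Process the buckets in order of level, assigning each to a target that has room for it. When a bucket of mass $x$ is processed, the deeper levels have total mass $Kx$. The total free capacity is therefore at least $Kx$, so some target has room. All the mass is assigned and no capacity is exceeded, so every target is filled exactly. ∎

### B.2 A quadrature rule from bucket sums

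A seminorm on a finite abelian group is *Hilbertian* if $\|z\|^2=\sum_\chi\alpha_\chi|1-\chi(z)|^2$, with $\chi$ ranging over the characters and $\alpha_\chi\ge0$. If $w_i\in\{0,\pm1\}$ are independent and symmetric with $\mathbf Ew_i^2\le p$, then
$$\mathbf E\Big\|\sum_iw_ix_i\Big\|^2\le3p\sum_i\|x_i\|^2. \tag{1}$$
Indeed, write $\chi(x_i)=e^{\mathrm i\vartheta_i}$ with $|\vartheta_i|\le\pi$. Then $|1-\chi(\sum w_ix_i)|\le|\sum w_i\vartheta_i|$, and $\vartheta_i^2\le\frac{\pi^2}4|1-\chi(x_i)|^2$.

A real function $\phi$ is *smooth* if
$$|\phi(y+z)-\phi(y)-\phi(z)|\le\|y\|\,\|z\|\quad\text{for all }y,z.$$
Then $\phi(0)=0$, and the odd and even parts $\phi_o,\phi_e$ are also smooth.

Fix $R$ and $L\ge\log_2n$. Give each $i\in[n]$ a uniform $b_i\in[R]$, a uniform sign $s_i$, and a level $\lambda_i$ as in Definition 2.1, all independent. For $b\in[R]$ and $0\le k<L$, let $y^{bk}$ and $z^{bk}$ be the indicator vectors of $\{i:b_i=b,\lambda_i=k\}$ and $\{i:b_i=b,\lambda_i>k\}$. Writing $w\cdot x=\sum_iw_ix_i$, consider
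$$\sum_{b,k}2^k\Big[\phi_o\big((y^{bk}-z^{bk})\cdot x\big)+\phi_e\big((s\circ y^{bk})\cdot x\big)-\phi_e\big((s\circ z^{bk})\cdot x\big)\Big].$$
This equals $\sum_j\beta_j\phi((Ux)_j)$. Here $U$ is a random $\{0,\pm1\}$ matrix with six rows for each $(b,k)$, and those rows have fixed weights $\beta_j=\pm2^{k-1}$. Let $\mathcal E$ be the event that every $\lambda_i<L$.

**Lemma B.1.** Let $\Phi$ be a finite family of smooth functions. Put $I=\sum_i\|x_i\|^2$ and $\delta=9L^2\sqrt{2\ln(2|\Phi|)/R}$. Then
$$\mathbf E\Big[1_{\mathcal E}\max_{\phi\in\Phi}\Big|\sum_j\beta_j\phi((Ux)_j)-\sum_i\phi(x_i)\Big|\Big]\le\delta I,\qquad \mathbf E\sum_j|\beta_j|\,\|(Ux)_j\|^2\le9LI .$$

*Proof.* Each row belonging to $(b,k)$ satisfies (1) with $p=2^{-k}/R$. This gives the second bound.

Let $\partial_\phi(w)=\phi(w\cdot x)-\sum_i\phi(w_ix_i)$. Since $2^\lambda-\sum_{k<\lambda}2^k=1$, on $\mathcal E$ the vector $\sum_{b,k}2^k(y^{bk}-z^{bk})$ is all ones. So on $\mathcal E$ the error equals $\sum_k2^k\sum_be_{bk}(\phi)$, where
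$$e_{bk}(\phi)=\partial_{\phi_o}(y^{bk}-z^{bk})+\partial_{\phi_e}(s\circ y^{bk})-\partial_{\phi_e}(s\circ z^{bk}).$$

To bound $\partial_\phi(w)$, add the terms $w_ix_i$ along a fixed binary tree of depth at most $L$. Let $a_v,a_v'$ be the norms of the partial sums at the two children of node $v$. For every smooth $\phi$ we have $|\partial_\phi(w)|\le\sum_va_va_v'$. The nodes at one depth contribute at most $(\sum a_v^2)^{1/2}(\sum a_v'^2)^{1/2}$. The two factors use disjoint indices and are independent. By (1), their product has $L^2$ norm at most $3pI$. Hence $\max_\phi|e_{bk}(\phi)|$ has $L^2$ norm at most $9L2^{-k}I/R$.

Fix $k$. Swapping $y^{bk}$ and $z^{bk}$ for any set of $b$'s preserves their joint law and negates the corresponding $e_{bk}(\phi)$ for all $\phi$. We may therefore multiply the terms by independent random signs. The subgaussian maximal inequality gives
$$\mathbf E\max_\phi\Big|\sum_be_{bk}(\phi)\Big|\le\sqrt{2\ln(2|\Phi|)}\cdot\sqrt R\cdot9L2^{-k}I/R .$$
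Multiply by $2^k$ and sum over $k<L$. ∎

**Lemma B.2.** Let $Z\in G^{n\times\Omega}$ with $n,|\Omega|\le2^L$, and put $I=|\Omega|^{-1}\sum_{i,\omega}\|Z_{i\omega}\|^2$. Let $(U',\mathcal E')$ be an independent rule on $\Omega$. Then
$$\mathbf E\Big[1_{\mathcal E\cap\mathcal E'}\max_{\phi\in\Phi}\frac1{|\Omega|}\Big|\sum_{j,j'}\beta_j\beta_{j'}\phi\big((UZU'^T)_{jj'}\big)-\sum_{i,\omega}\phi(Z_{i\omega})\Big|\Big]\le10L\delta I .$$

*Proof.* On $G^\Omega$, define $\|z\|^2$ and $\bar\phi(z)$ as the averages of $\|z_\omega\|^2$ and $\phi(z_\omega)$. This seminorm is Hilbertian, and $\bar\phi$ is smooth by Cauchy–Schwarz. By Lemma B.1, $\sum_j\beta_j\bar\phi((UZ)_j)$ has expected maximal error at most $\delta I$ on $\mathcal E$. Given $U$, the rule $U'$ estimates each $\bar\phi((UZ)_j)$ with expected maximal error at most $\delta\|(UZ)_j\|^2$ on $\mathcal E'$. By the second bound of Lemma B.1, these errors add at most $9L\delta I$. ∎

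### B.3 Smoothing from an entropy bound

We work with real measures on $G$, multiplied by convolution. The point mass at $z$ is $\delta_z$, and $1=\delta_0$. For a distribution $W$, put
$$\|z\|_W=\big\|\sqrt{\delta_zW}-\sqrt W\big\|_2 .$$
This is Hilbertian by Parseval's identity. The standard properties of Hellinger distance give, for every distribution $W'$,
$$\|z\|_W^2\le2,\qquad\|(\delta_z-1)W\|_1\le2\|z\|_W,\qquad\|z\|_{WW'}\le\|z\|_W. \tag{2}$$

Let $\sigma_1,\dots,\sigma_n$ be distributions, and let $\zeta_i$ be the difference of two independent samples of $\sigma_i$. Define
$$P=\prod_i\sigma_i,\qquad\Gamma=\sum_i\mathbf E(\delta_{\zeta_i}-1),\qquad A_t=e^{t\Gamma},\qquad I(W)=\sum_i\mathbf E\|\zeta_i\|_W^2 .$$
Each $A_t$ with $t\ge 0$ is a symmetric distribution.

**Lemma B.3.** For $t>0$, we have $I(A_t)\le S/t$ and $\|(A_t-1)P\|_1\le8St$.

*Proof.* Let $\mathsf H$ be entropy in nats, so $0\le\mathsf H\le S$. For independent $\xi,\xi'\sim\sigma$,
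$$\mathsf H(\sigma W)-\mathsf H(W)=\mathbf E\,\mathrm{KL}(\delta_\xi W\,\|\,\sigma W)\ge\mathbf E\big\|\sqrt{\delta_\xi W}-\sqrt{\sigma W}\big\|_2^2\ge\tfrac12\mathbf E\|\xi-\xi'\|_W^2. \tag{3}$$
The last step holds because the variance is at most the mean squared distance to any point.

Telescope (3) along $A_t=(A_{t/r})^r$ and use (2). This gives $r\,\mathbf E_{z\sim A_{2t/r}}\|z\|_{A_t}^2\le2S$. Since $A_{2t/r}=1+(2t/r)\Gamma+O(r^{-2})$, letting $r\to\infty$ proves the first claim.

For the second, give the indices independent uniform times in $[0,1]$. Let $P_{<i}$ be the product of the $\sigma_j$ with times earlier than that of $i$. By (3), $\sum_i\mathbf E\|\zeta_i\|^2_{P_{<i}}\le2S$. Let $J$ be the set of indices with time at most $1/2$, and let $P_J=\prod_{j\in J}\sigma_j$. The event $i\in J$ is independent of $J\setminus\{i\}$, and on this event $P_{<i}$ is a factor of $P_{J\setminus\{i\}}$. By (2),
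$$\mathbf E\|\zeta_i\|^2_{P_J}\le\mathbf E\|\zeta_i\|^2_{P_{J\setminus\{i\}}}\le2\,\mathbf E\|\zeta_i\|^2_{P_{<i}} .$$
So $\mathbf EI(P_J)=\mathbf EI(P_{J^c})\le4S$.

By symmetry of $\zeta_i$, we have $\Gamma=-\frac12\sum_i\mathbf E(\delta_{\zeta_i}-1)(\delta_{-\zeta_i}-1)$. Writing $P=P_JP_{J^c}$ and using (2),
$$\|\Gamma P\|_1\le2\sum_i\mathbf E_{\zeta_i}\|\zeta_i\|_{P_J}\|\zeta_i\|_{P_{J^c}}\le I(P_J)+I(P_{J^c}).$$
Averaging over $J$ gives $\|\Gamma P\|_1\le8S$. Finally, $A_t-1=\int_0^t\Gamma A_s\,ds$. ∎

### B.4 Smoothed power sums determine the tests

For a real measure $\nu$, define
$$\|\nu\|_{\mathcal F}=\max_{f\in\mathcal F,\,g\in G}\Big|\sum_z\nu(z)f(g+z)\Big| .$$
Then $\|\nu\|_{\mathcal F}\le\|\nu\|_1$ and $\|\nu\nu'\|_{\mathcal F}\le\|\nu\|_{\mathcal F}\|\nu'\|_1$. If $\Lambda,\Lambda'$ are nonnegative combinations of measures $\delta_z-1$, then
$$e^\Lambda-e^{\Lambda'}=(\Lambda-\Lambda')\int_0^1e^{s\Lambda+(1-s)\Lambda'}ds, \tag{4}$$
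and the integral is a distribution.

Set $\tau=\epsilon/S$, $T=\lceil\log_2(2n/\epsilon)\rceil$ and $t_j=2^{-j}\tau$. A *model* consists of distributions $\sigma_1,\dots,\sigma_n$ and a partition of $[n]$ into possibly empty sets $V_1,\dots,V_D$. Besides $P,\Gamma,A_t$, it defines
$$\Lambda_{a,r}=\sum_{i\in V_a}(\sigma_i^r-1),\qquad\ell_i=\mathbf E_{z\sim\sigma_i}\|z\|^2_{A_\tau}.$$
The model *explains* measures $\hat\Gamma$ and $(\hat\Lambda_{a,r})_{a\le D,\,r\le T}$ if

- (E1) $\sum_a\sum_{i\ne j\in V_a}\ell_i\ell_j\le\epsilon$;
- (E2) $\sum_a\sum_{r\le T}\|(\hat\Lambda_{a,r}-\Lambda_{a,r})A_{2\tau}\|_{\mathcal F}\le\epsilon$;
- (E3) $\sum_{j=1}^Tt_j\|(\hat\Gamma-\Gamma)A_{t_j}\|_{\mathcal F}\le\epsilon$.

**Lemma B.4.** If two models explain the same measures, their products satisfy $\|P-P'\|_{\mathcal F}\le C\epsilon$.

*Proof.* Primes refer to the second model. Put $W=(A_\tau A'_\tau)^4$.

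*Step 1: multiplying by $W$ hardly changes either product.* Let $d_j=\|(A_t-A'_t)A_tA'_t\|_{\mathcal F}$ at $t=t_j$. By (4) and (E3) for both models, $\sum_jd_j\le2\epsilon$. The measure in $d_j$ is $A_{2t}A'_t-A_tA'_{2t}$. Multiply it by $P$, and remove $A_{2t}$ and $A_t$ using Lemma B.3:
$$\|P(A'_{t_j}-A'_{2t_j})\|_{\mathcal F}\le d_j+24St_j .$$
Also $\|A'_{t_T}-1\|_1\le2nt_T\le\epsilon$. Summing over $j$ gives $\|P(A'_\tau-1)\|_{\mathcal F}\le27\epsilon$. Lemma B.3 gives $\|P(A_\tau-1)\|_1\le8\epsilon$. Hence $\|P(W-1)\|_{\mathcal F}\le C\epsilon$. By symmetry, the same holds for $P'$.

*Step 2: expansion within a block.* Let $\pi_i=e^{\sigma_i-1}$, which is a distribution. Taylor's formula gives
$$\pi_i-\sigma_i=(\sigma_i-1)^2\int_0^1(1-s)e^{s(\sigma_i-1)}ds .$$
By (2), $\|(\sigma_i-1)A_\tau\|_1\le2\sqrt{\ell_i}$. Therefore
$$\|(\sigma_i-\pi_i)A_\tau^2\|_1\le2\ell_i. \tag{5}$$
Let $P_a=\prod_{i\in V_a}\sigma_i$. Telescoping twice around $\prod_{i\in V_a}\pi_i=e^{\Lambda_{a,1}}$ yields distributions $\mu_{ij}$ with
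$$P_a=e^{\Lambda_{a,1}}(1+\Theta_a)+\sum_{i<j\in V_a}(\sigma_i-\pi_i)(\sigma_j-\pi_j)\mu_{ij},$$
where
$$\Theta_a=\sum_{i\in V_a}(\sigma_i-\pi_i)e^{1-\sigma_i}=\sum_{r\ge1}\frac{e\,(-1)^{r-1}}{(r-1)!}\Lambda_{a,r}.$$
After multiplication by $W$, the pair terms have total $\ell_1$ norm at most $C\epsilon$ over all blocks, by (5) and (E1).

*Step 3: comparison.* The number $x=\sum_{i\in V_a}\ell_i$ satisfies $x^2\le2x+\epsilon$ by (2) and (E1), so $x\le3$. Since $\|e^{1-\sigma_i}\|_1\le e^2$, (5) gives $\|(1+\Theta_a)A_\tau^2\|_1\le C$. The main terms of the two models differ by
$$\big(e^{\Lambda_{a,1}}-e^{\Lambda'_{a,1}}\big)(1+\Theta_a)+e^{\Lambda'_{a,1}}(\Theta_a-\Theta'_a).$$
By (4) and the series for $\Theta_a$, this difference times $W$ has $\mathcal F$-seminorm at most
$$C\sum_{r\le T}\big\|(\Lambda_{a,r}-\Lambda'_{a,r})A_{2\tau}A'_{2\tau}\big\|_{\mathcal F}+C\,\frac{|V_a|+|V'_a|}{T!}.$$
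Now use (E2) and $T!\ge2^{T-1}\ge n/\epsilon$. We obtain $\sum_a\|(P_a-P'_a)W\|_{\mathcal F}\le C\epsilon$. Replacing the blocks one at a time gives $\|(P-P')W\|_{\mathcal F}\le C\epsilon$. Step 1 removes $W$. ∎

### B.5 Proof of Theorem 3.1

It suffices to obtain error $C\epsilon$ and then rescale $\epsilon$.

*The true model.* Choose a uniform $v\in[N]$. Let $g_0=\sum_iM_{iv}$, and let $\sigma_i$ be the law of $M_{iw}-M_{iv}$ for uniform $w\in[N]$. The sum to be simulated has law $\delta_{g_0}P$.

The measures $\Gamma$ and $A_t$ do not depend on $v$, and $\mathbf E_v\sum_i\ell_i=I(A_\tau)\le S^2/\epsilon$. So $\sum_i\ell_i\le I_0:=S^2/\epsilon^2$, except with probability $\epsilon$. Fix such a $v$. Assign the indices independently and uniformly to $D=\lceil I_0^2/\epsilon^2\rceil$ blocks. The left side of (E1) has mean at most $\epsilon^2$, so (E1) fails with probability at most $\epsilon$.

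*The estimates.* Let $\Omega=[N]^T$ and $L=\lceil\log_2((n+N^T)/\epsilon)\rceil$. Draw independent rules $U,U'$ as in Lemma B.2. The event $\mathcal E\cap\mathcal E'$ fails with probability at most $\epsilon$. Define arrays in $G^{n\times\Omega}$ by
$$Z^{0}_{i\omega}=M_{i\omega_1}-M_{i\omega_2},\qquad Z^{a,r}_{i\omega}=1[i\in V_a]\sum_{q\le r}(M_{i\omega_q}-M_{iv}).$$
The measure $|\Omega|^{-1}\sum_{i,\omega}(\delta_{Z_{i\omega}}-1)$ equals $\Gamma$ for the first array and $\Lambda_{a,r}$ for the second. Define $\hat\Gamma$ and $\hat\Lambda_{a,r}$ by applying to these arrays the formula
$$|\Omega|^{-1}\sum_{j,j'}\beta_j\beta_{j'}\big(\delta_{(UZU'^T)_{jj'}}-1\big).$$

For $t>0$, consider the at most $4^S$ functions
$$\phi_{f,g}(z)=\tfrac14\sum_y\big[(\delta_z-1)A_{2t}\big](y)\,f(g+y).$$
They are smooth for $\|\cdot\|_{A_t}$, by (2) and the identity $(\delta_{z+z'}-1)-(\delta_z-1)-(\delta_{z'}-1)=(\delta_z-1)(\delta_{z'}-1)$.

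Apply Lemma B.2, conditionally on $v$ and the partition. For $Z^{a,r}$ take $t=\tau$; the triangle inequality gives $I\le r^2\sum_{i\in V_a}\ell_i$. For $Z^0$ take $t=t_j/2$; Lemma B.3 gives $I\le2S/t_j$. The sum of the left sides of (E2) and (E3), multiplied by $1_{\mathcal E\cap\mathcal E'}$, thus has mean at most
$$40L\delta\,(T^3I_0+2TS).$$
Some $R\le\Xi^C$ makes this at most $\epsilon^2$. So the true model explains the estimates with probability at least $1-4\epsilon$. In that case Algorithm 1 is within $C\epsilon$ for all $f,g$, by Lemma B.4.

*The form of the measurements.* Let $Q$ consist of the all-ones row and the matrices $U\,\mathrm{diag}(1_{V_a})$. Its columns are independent and identically distributed, with at most $2DR(L+1)$ possible values.

Let $E_0\in\mathbb Z^{\Omega\times N}$ have rows $e_{\omega_1}-e_{\omega_2}$, and let $E_r$ have rows $\sum_{q\le r}(e_{\omega_q}-e_v)$. Let $B$ consist of the row $e_v$ and the matrices $U'E_r$ for $0\le r\le T$. Then $B$ is independent of $Q$, and $QMB^T$ determines $g_0$ and all the estimates. Pad both matrices with zero rows to a common height $m\le\Xi^C$. ∎

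### B.6 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** We prove a *finite form*. In it, each $h_s$ has independent values in a set of size at most $\Xi^{C_l}$, with a law depending only on $s,l,n,N,S,\epsilon$. Lemma 2.2 then gives the theorem, because merging buckets amounts to adding counters.

We use induction on $l$. For $l=0$, the sketch is the input itself. For $l\ge1$, fix $u'=(u_1,\dots,u_{l-1})$. Then $Y_u(X)=g+\sum_iM_{i,u_l(i)}$, where $g$ collects the members without mode $l$ and
$$M_{iv}=\sum_{\alpha:\,l\in J_\alpha}\sum_{i'}X^\alpha_{i',i}\,c_\alpha(u'(i'),v).$$
Apply Theorem 3.1 with error $\epsilon/2$, and let $h_l(i)$ be the $i$th column of $Q$. The maps $\Psi_{f,g}$ do not depend on $u'$. Put $f'(g,Z)=\Psi_{f,g}(Z)$. Averaging over $u'$ gives
$$\mathbf E_{Q,B}\max_f\big|\mathbf E_{u'}f'(g,QMB^T)-\mathbf E_uf(Y_u(X))\big|\le\epsilon/2 .$$
Moreover,
$$(QMB^T)_{jj'}=\sum_{\alpha:\,l\in J_\alpha}\sum_{i'}(X^\alpha\times_lQ)_{i',j}\sum_vB_{j'v}\,c_\alpha(u'(i'),v).$$

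Let $X'$ be the system on $l-1$ modes formed by the members without mode $l$ and the $m$ slices of each $X^\alpha\times_lQ$. The last display shows that $(g,QMB^T)=Y_{u'}(X')$ for kernels with values in $G\times G^{m\times m}$. These kernels depend on $B$, but not on $X$ or $Q$.

For each $B$, apply the induction hypothesis with the tests $f'$, size $(m^2+1)S$ and error $\epsilon/2$. The HCS of $X'$ is a fixed linear function of the HCS of $X$. Define $D_f$ by averaging the resulting decoders over $B$. The total error is at most $\epsilon$. Each step raises $\Xi$ to an absolute power, so $C_l=2^{O(l)}$. ∎

**Proof of Corollary 4.2.** Restrict the names to a universe of size $N=50\,l\,n^2$. Random namings are all injective with probability at least $0.99$. Let $F(x)=\Pr[\mathrm{dec}(Y_u(X))\le x]$, over $u$ and $(c,\mathrm{dec})$. If $[x_0,x_1]$ is the interval of correct answers, then $F(x)\le0.35$ for $x<x_0$, and $F(x_1)\ge0.65$.

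For each $(c,\mathrm{dec})$, there are at most $2^S+1$ distinct tests $1[\mathrm{dec}\le x]$. Apply Theorem 4.1 with size $S+1$ and error $\epsilon/10$, and average the decoders over $(c,\mathrm{dec})$. This gives $\hat F$ with $\sup_x|\hat F(x)-F(x)|\le0.1$, except with probability $\epsilon$. In that case $\inf\{x:\hat F(x)\ge1/2\}$ lies in $[x_0,x_1]$. ∎

### B.7 Proofs of Theorem 5.1 and Corollary 5.2

Let $\omega=(\omega_1,\dots,\omega_k)$ have independent, finitely valued coordinates. For each $e\subseteq[k]$ with $|e|\le d$, let $W_e$ be a function of $\omega_e=(\omega_a)_{a\in e}$. These functions take values in a set $\mathcal C$ with $|\mathcal C|\le2^S$.

A *side* is a collection of independent copies of $\omega$, and different sides are independent. An *entry* is an evaluation of some $W_e$ in which each argument is taken from a specified copy. A *sample of type* $(d_1,\dots,d_p)$ has $p$ sides. It lists all entries that take at most $d_s$ arguments from side $s$, for every $s$. The copies themselves are not revealed.

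**Lemma B.5 (Lowering the degree).** Let $d\ge2$, and let $\mathcal F$ be a test family on arrays $(W_e)_{|e|\le d}$. There are $[0,1]$-valued estimators $\hat f$, depending on neither the $W_e$ nor the law of $\omega$, with
$$\mathbf E\max_f\big|\hat f-\mathbf Ef\big((W_e(\omega_e))_e\big)\big|\le\epsilon .$$
They use a sample of type $(d-1,\dots,d-1)$ with $d+1$ sides and at most $(kS/\epsilon)^{C_d}$ copies per side.

*Proof.* Number the sides $0,\dots,d$. Call $e$ *top* if $|e|=d$, and order the top sets. We learn to predict the top values in $T$ rounds. Round $t$ uses a new copy $\omega^t$ from side $0$, called a *landmark*.

For top $e$, the *$t$-signature* of $\omega_e$ lists the entries whose arguments come from $\omega_e$ and the first $t$ landmarks, with at least one from $\omega_e$. The entry $W_e(\omega_e)$ is excluded. Round $t$ selects a function $g^t_e(z,\omega_e)\in[-1,1]$, for $z\in\mathcal C$, given as a known function of $z$ and the $t$-signature. The predictor for round $t$ is the distribution
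$$q^t_e(z\mid\omega_e)\propto\exp\Big(\eta\sum_{r<t}g^r_e(z,\omega_e)\Big),\qquad\eta=\sqrt{2S/T}.$$
It is a known function of the $(t-1)$-signature. Put
$$\Delta^t_e(g)=\mathbf E_{\omega_e}\Big[g(W_e(\omega_e),\omega_e)-\sum_zq^t_e(z\mid\omega_e)\,g(z,\omega_e)\Big].$$
For gains in $[-1,1]$, exponential weights has regret at most $\ln|\mathcal C|/\eta+\eta T/2$ against every fixed $z$ [19, Theorem 2.2]. Apply this for each $\omega_e$ and average:
$$\sum_{t\le T}\Delta^t_e(g^t_e)\le\sqrt{2ST}. \tag{6}$$

*The candidates.* Let $v_t(f)$ be the mean of $f$ for a fresh $\omega$, when each top value is replaced by an independent draw from $q^t_e(\cdot\mid\omega_e)$.

For top $e$, complete $\omega_e$ to a full vector by using $\omega^t$ outside $e$. Define $g_{e,f}(z,\omega_e)$ as the mean of $f$ on this vector when the top values before $e$ are predicted, the value at $e$ is $z$, and all other values are true. The landmark $\omega^t$ is independent of the predictors. Replacing the top values one at a time therefore gives
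$$\mathbf Ef-v_t(f)=\sum_{e\text{ top}}\mathbf E_{\omega^t}\Delta^t_e(g_{e,f}). \tag{7}$$

Every entry needed to compute $g_{e,f}$ lies in the $t$-signature of $\omega_e$ or has only landmarks as arguments. In particular, $W_e(\omega_e)$ is not needed, since no other top set contains $e$. There are at most $(kT+1)^d$ entries with only landmarks as arguments, and some of them are unobserved.

Let $\mathcal G^t_e$ consist of the functions $\pm g_{e,f}$ obtained from every $f$ and every guess for those entries. This is a known family of functions of $z$ and the $t$-signature. It contains the true $\pm g_{e,f}$, and $\ln|\mathcal G^t_e|\le CS(kT+1)^d$.

*The selection.* Draw $R$ fresh independent samples of $\omega_e$, taking its $d$ coordinates from sides $1,\dots,d$. For each one, $W_e(\omega_e)$ and the signature are observed, since no side supplies $d$ arguments. Let $g^t_e$ maximize the empirical value of $\Delta^t_e$ over $\mathcal G^t_e$. Hoeffding's inequality, (6) and (7) give
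$$\mathbf E\max_f\Big|\mathbf Ef-\frac1T\sum_tv_t(f)\Big|\le k^d\Big(\sqrt{2S/T}+C\sqrt{S(kT+1)^d/R}\Big).$$

Finally, estimate each $v_t(f)$ from $R$ fresh copies of $\omega$ on side $1$. This needs only non-top values and signatures, all of which are observed. The added error is at most $C\sqrt{S/R}$. Output the average of these estimates over $t$. Choosing first $T$ and then $R$ as suitable polynomials completes the proof. ∎

**Proof of Theorem 5.1.** Fix a coloring $\gamma$, and let $\omega_a$ be the restriction of $u$ to color class $a$. For $|e|=l$, let $W_e(\omega_e)\in G$ be the contribution to the linear sketch of the edges whose set of colors is $e$. Put $W_e=0$ for $|e|<l$. Then
$$Y_{(u,\dots,u)}(X^\gamma)=\sum_eW_e .$$
So each target is the mean of a test on a sample of type $(l)$ with one copy.

Suppose the targets are approximated, uniformly in $f$, by means of tests on a sample of type $(d_1,\dots,d_p)$, and some $d_s=d\ge2$. Condition on the other sides. Let $\omega'_a$ collect the copies of $\omega_a$ on side $s$. For $|e|\le d$, let $W'_e(\omega'_e)$ list the sample entries that take exactly the arguments in $e$ from side $s$. Each list has polynomial length.

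Apply Lemma B.5 to $W'$, and average over the other sides. This replaces side $s$ by $d+1$ sides with bound $d-1$, and keeps the bounds on the other sides. After $O_l(1)$ such steps, the type is $(1,\dots,1)$ with $p=O_l(1)$ sides. We can make the total error at most $\epsilon/2$ with $R\le(kS/\epsilon)^{C_l}$ copies on each side. The final tests depend on neither $X$ nor $\gamma$.

The final sample is a linear sketch of a system on $p$ modes. To see this, name vertex $i$ in mode $s$ by its $R$ names on side $s$, which form a uniform element of $[N]^R$. For each sequence of distinct colors $a_1,\dots,a_l$ and distinct sides $s_1,\dots,s_l$, take as a member the restriction of $X$ to these color classes, placed on these modes. Every entry of the sample is a sum of linear sketches of such members, with kernels determined by $c$. The whole sample lies in a power of $G$ with polynomial exponent.

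The finite form of Theorem 4.1 now estimates the means of the final tests with error $\epsilon/2$. It uses hashes $h_1,\dots,h_p$, each with at most $(k\Xi)^{C_l}$ values, and its decoders do not depend on $\gamma$. Its input is determined by the quotient of $X$ under
$$i\mapsto\big(\gamma(i),h_1(i),\dots,h_p(i)\big).$$
For uniform $\gamma$, this map has independent, identically distributed values in a set of size at most $(k\Xi)^{C_l}$, after enlarging $C_l$. By Lemma 2.2, it can be realized as a function of one leveled hash. ∎

**Proof of Corollary 5.2.** Take $k=\lceil l^2\kappa/\epsilon^2\rceil$. The loss $\theta(X)-\theta(X^\gamma)$ is nonnegative and has mean at most $\epsilon^2\theta(X)/2$. So it exceeds $\epsilon\theta(X)$ with probability at most $\epsilon/2$. Repeat the proof of Corollary 4.2 with Theorem 5.1 in place of Theorem 4.1. This yields a value in $[\theta(X^\gamma)/\alpha,\theta(X^\gamma)]$, except with probability $\epsilon/2$. ∎

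### B.8 Proof of Theorem 5.3

*Upper bound.* Take $N=100n^2$ and a prime $q$ with $N<q\le2N$. Map an arc from the name $v$ to the name $w\ne v$ to the following three polynomials in $\mathbb F_q[x]$:
$$r_{vw}(x-v)(x-w),\qquad r'_{vw}(x-v)(x-w),\qquad\frac{x-w}{v-w}.$$
The coefficients $r_{vw},r'_{vw}$ are independent and uniform. Summing over the arcs gives a linear sketch with eight field elements.

Let $v_0$ be the name of the center. There are at least two leaves, so the first two sums equal $x-v_0$ times independent uniform polynomials of degree at most one. These cofactors are linearly independent with probability at least $1-2/q$. In that case $v_0$ is the only common root of the two sums. At $x=v_0$, the third polynomial is $1$ for an outgoing arc and $0$ for an incoming arc. The third sum therefore gives the out-degree.

*Lower bound.* In the Index problem, Alice holds $a\in\{0,1\}^n$, and Bob holds $i$ and must output $a_i$. Success probability $2/3$ requires $\Omega(n)$ bits of one-way communication, even with shared randomness [20].

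Alice sends $H_1a$, $H_2a$ and $\sum_ja_j$, using $O(m\log n)$ bits. From these Bob computes $H_1XH_2^T$ for
$$X=e_ia^T+(\mathbf 1-a)e_i^T-e_ie_i^T .$$
This matrix is an oriented star with center $i$ and out-degree $\sum_ja_j-a_i$. Bob thus learns $a_i$, and so $m=\Omega(n/\log n)$. ∎
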